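# Ultrahyperbolic Function Machines: The Arithmetic of What Generalized Convolutions Can Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep function machines generalize convolution by asking only that a weight kernel solve the ultrahyperbolic equation. We determine which operators on periodic signals these machines approximate. In every dimension a remnant of translation equivariance survives, described by an explicit list of lattices, and it is the only obstruction. The list is arithmetic: an image tiled $3\times3$ always remains tiled, while one tiled $5\times5$ need not. Sampled on an $N\times N$ grid, the machines are universal exactly when every prime factor of $N$ is $1$ modulo $4$. We also show that on compact sets of nonconstant signals, a single-channel chain of five layers is as expressive as all machines together. In particular, five scalar convolutions separated by $\tanh$ approximate every continuous translation-equivariant operator on such sets.

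## 1 Introduction

A weight sharing scheme is usually understood through the symmetry it enforces. Convolutional networks commute with translations, and they approximate every continuous operator that does (Yarotsky, 2018). Guss (2016) proposed to specify weight sharing by a differential equation instead. In his deep function machines a layer is an integral operator with kernel $\omega(u,v)$. Convolution kernels solve the ultrahyperbolic equation

$$\Delta_u\omega=c^2\Delta_v\omega, \tag{1.1}$$

and he takes its other solutions as a generalization of convolution. This motivates his WaveLayers, whose kernels are finite sums of plane waves that can be sampled at any resolution.

**The Problem with Generalized Convolutions.** The universal approximation theorem of Guss (2016) uses unconstrained kernels, so it says nothing about (1.1). Ultrahyperbolic layers break translation equivariance, so the theory of convolutional networks does not describe them either. *How much of the symmetry of convolution does the equation retain, and what can these machines approximate?*

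**Our Contribution.** We answer this question for periodic signals in every dimension. We first list the surviving symmetries and prove that two wide layers approximate every continuous operator respecting them. We then remove the width: away from constant inputs, one channel and five layers suffice. To our knowledge this is new even for ordinary convolutions. Finally, we characterize the sampled machines at every resolution, and we show that using several speeds $c$ removes the arithmetic obstructions in dimension three and above, but not for images.

## 2 Background

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\mathcal C$ be its space of real continuous functions with the supremum norm. Write
$$e_k(v)=e^{2\pi i k\cdot v},\qquad \tau_tf=f(\cdot+t),\qquad \operatorname{spec}f=\{k\in\mathbb Z^d:\hat f(k)\ne0\}.$$
A *shell* is a nonempty set $S_n=\{k\in\mathbb Z^d:|k|^2=n\}$. For a subgroup $H\subset\mathbb Z^d$, put $H^\perp=\{t:e_k(t)=1\text{ for all }k\in H\}$. Then $\operatorname{spec}f\subset H$ if and only if $f$ is invariant under translation by $H^\perp$.

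**Definition 2.1 (Ultrahyperbolic Layers).** A *layer of speed* $c>0$ is a map $Tf(v)=b+\int\omega(u,v)f(u)\,du$, where $b\in\mathbb R$ and $\omega$ is a real trigonometric polynomial on $\mathbb T^d\times\mathbb T^d$ solving (1.1). Equivalently, it is a finite sum

$$Tf=b+\sum_{|k|=c|l|}a_{kl}\hat f(k)e_l,\qquad a_{-k,-l}=\overline{a_{kl}}. \tag{2.1}$$

These are the periodic WaveLayers that satisfy (1.1). Except in Section 4.2 we take $c=1$, the only speed that admits all convolutions. A layer then acts by an arbitrary real linear map on each of finitely many shells. It is a *convolution* if $a_{kl}=0$ for $k\ne l$.

Biases are constant, as in convolutional networks, since a bias depending on $v$ would break every symmetry regardless of the kernel. A boundary condition such as periodicity is also needed. Without one, the equation does not constrain a sampled layer at all.

**Proposition 2.2 (Free Boundaries).** *Let $d\ge2$. Every real function on a finite set $Z\subset\mathbb R^d\times\mathbb R^d$ extends to a finite sum of plane waves solving (1.1) with $c=1$.*

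*Proof.* A nonzero linear form does not vanish identically on the product of two unit spheres of $\mathbb R^d$, which is a connected analytic manifold. Hence almost every $w$ in this product makes $z\mapsto w\cdot z$ injective on $Z$. Interpolate by a trigonometric polynomial of long period in $w\cdot z$. ∎

## 3 Ultrahyperbolic Machines

Fix a continuous non-polynomial activation $g$. A *machine* is a finite directed acyclic graph with one input, one output, and a layer on each edge. Every node carries one function in $\mathcal C$. A hidden node applies $g$ pointwise to the sum of its incoming layers, and the output node takes the sum alone. The *depth* is the number of edges on a longest path. A *chain* is a machine whose graph is a path, so it has one channel and no skip connections.

An operator is *approximable* if on each compact subset of $\mathcal C$ it is a uniform limit of machines.

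### 3.1 Admissible Operators

**Definition 3.1 (Admissibility).** For $t\in\mathbb T^d$, let $H_t$ be the union of the shells on which $k\mapsto e_k(t)$ is constant. An operator $K:\mathcal C\to\mathcal C$ is *admissible* if
$$K\tau_tf=\tau_tKf\qquad\text{whenever }\operatorname{spec}f\subset H_t .$$

Each layer is admissible by (2.1). An activation creates sums of frequencies, however, and nothing in the definition suggests that these stay in $H_t$. They do, because of the way integers are represented by sums of squares.

Put $L_j=\{k\in\mathbb Z^d:2^j\text{ divides }|k|^2\}$. Let $B\subset\mathbb Z^3$ consist of the vectors whose coordinates have equal parity, and identify $\mathbb Z^2$ with $\mathbb Z[i]$.

**Table 1.** The surviving symmetries. Here $a\ge0$, and the pair $(0,0)$ is included in every dimension.

| $d$ | Pairs $(H,\Lambda)$ |
|---|---|
| $1$ | $(m\mathbb Z,\ 2m\mathbb Z)$ for $m\ge1$ |
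| $2$ | $(\zeta\mathbb Z[i],\ (1+i)\zeta\mathbb Z[i])$ for $\zeta=(1+i)^am$, where all prime factors of $m$ are $3\bmod4$ |
| $3$ | $(2^a\mathbb Z^3,\ 2^aL_1)$ and $(2^aB,\ 2^{a+1}\mathbb Z^3)$ |
| $4$ | $(\mathbb Z^4,\ L_1)$ and $(L_j,\ L_j)$ for $j\ge2$ |
| $\ge5$ | $(\mathbb Z^d,\ L_1)$ |

**Theorem 3.2 (Surviving Symmetries).** *Every $H_t$ is a subgroup of $\mathbb Z^d$. An operator $K$ is admissible if and only if, for each pair in Table 1, $K\tau_tf=\tau_tKf$ whenever $\operatorname{spec}f\subset H$ and $t\in\Lambda^\perp$.*

For $d\ge5$ there are just two conditions: $K$ maps constants to constants, and it commutes with translation by $(\frac12,\dots,\frac12)$. For $d\le4$ there are infinitely many. For example, when $d=2$, an admissible operator preserves period $1/3$ in both coordinates. It need not preserve period $1/5$, since one layer sends $\cos(10\pi v_1)$ to $\cos 2\pi(3v_1+4v_2)$.

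### 3.2 Related Work and Constrained Universal Approximation

Fourier neural operators are universal when position enters through biases or encodings (Kovachki et al., 2021; Lanthaler et al., 2023). The convolutional flows of Chen et al. (2026) are combined with arbitrary linear lifting and projection maps. Our machines have neither device.

For equivariant targets, Yarotsky (2018) and Petersen and Voigtlaender (2020) prove universality with an unbounded number of channels. Li et al. (2022) need only two channels, or one with residual connections, and their filters are small. Their theorem uses unbounded depth, a fixed grid and an $L^p$ norm. Theorem 3.4 bounds depth and width together, in the uniform norm, at the cost of filters with many frequencies.

Reducing approximation to separation through the Stone–Weierstrass theorem is standard (Azizian and Lelarge, 2021). The closest formulation to ours is the entry-wise separation of Pacini et al. (2025). We use that method in Theorems 3.3, 4.1 and 4.2, where the new content is the explicit separation relation. Linear maps commuting with a Laplacian also appear in shape matching (Ovsjanikov et al., 2012). The number theory we need is classical (Grosswald, 1985), and the same threshold $d=5$ governs connectivity of the unit-distance graph on $\mathbb Q^d$ (Chilakamarri, 1988).

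The proof of Theorem 3.4 borrows three ideas: extracting monomials from the Taylor series of an activation (see Pinkus, 1999), separating products by the choice of input tones (Boyd et al., 1983), and dither (Zames and Shneydor, 1976).

### 3.3 Approximation Theory of Ultrahyperbolic Machines

Our first result shows that Table 1 contains every obstruction.

**Theorem 3.3 (Admissible Approximation).** *A continuous operator $K:\mathcal C\to\mathcal C$ is approximable if and only if it is admissible. In that case machines of the form $\sum_jT_j'\circ g\circ T_j$ suffice.*

The operator networks of Guss (2016) are chains, so it is natural to ask for the same conclusion without width.

**Theorem 3.4 (Chain Approximation).** *Let $g=\tanh$, let $K:\mathcal C\to\mathcal C$ be continuous and admissible, and let $X\subset\mathcal C$ be a compact set containing no constant function. For every $\epsilon>0$ there are layers $T_1,\dots,T_5$ such that*
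$$\sup_{f\in X}\big\|Kf-(T_5\circ g\circ T_4\circ g\circ T_3\circ g\circ T_2\circ g\circ T_1)f\big\|<\epsilon .$$
*All layers except $T_2$ can be taken to be convolutions. If $K$ commutes with every translation, so can $T_2$.*

The hypothesis on constants cannot be dropped, and two layers are not enough. To see this, take $Kf=(\int f)^2$. On constant inputs $a\in[-1,1]$, a $\tanh$ chain of any depth is monotone in $a$. On the inputs $a+\cos2\pi v_1$, the mean output of a two-layer $\tanh$ chain is monotone in $a$. In either case the error is at least $1/2$.

The proofs are in the appendix. For Theorem 3.4 the plan is to use frequencies as channels. The difficulty is that the machine has no oscillation of its own. Every carrier wave must be made from the input, so its amplitude depends on the input and may vanish. The first activation produces finitely many carriers that never vanish together. The second modulates the data onto their powers. The third demodulates and yields any desired polynomial of mean zero, multiplied by an uncontrolled positive factor. The fourth saturates, which removes that factor. The polynomial is chosen so that the local average of its sign is $Kf$.

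## 4 Expressivity from Arithmetic

### 4.1 Dependence on Resolution

Let $G_N=(N^{-1}\mathbb Z/\mathbb Z)^d$. The *instantiation* of a layer at resolution $N$ samples its kernel:
$$[T]x(v)=b+N^{-d}\sum_{u\in G_N}\omega(u,v)x(u),\qquad x\in\mathbb R^{G_N}.$$
A machine is instantiated layer by layer. Formula (2.1) still holds, with $\hat x(k)=N^{-d}\sum_u x(u)e_{-k}(u)$. For a grid signal we put
$$\operatorname{spec}x=N\mathbb Z^d\cup\{k\in\mathbb Z^d:\hat x(k)\ne0\}.$$

**Theorem 4.1 (Resolution).** *Let $N\ge2$. A continuous map $K:\mathbb R^{G_N}\to\mathbb R^{G_N}$ is approximable on compact sets by instantiated machines if and only if $K\tau_tx=\tau_tKx$ whenever $t\in G_N$ and $\operatorname{spec}x\subset H_t$. Every continuous map is approximable exactly in the following cases:*

1. *$d=2$ and every prime factor of $N$ is $1$ modulo $4$;*
2. *$d\ge3$ and $N$ is odd.*

*In these cases the least depth that gives universality is three.*

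For images, the condition says that $N$ is the hypotenuse of a primitive Pythagorean triple. Resolutions $25$ and $29$ are universal, while $26$, $27$ and $28$ are not. The mechanism is aliasing. On the grid, a constant is indistinguishable from the frequency $(N,0)$, and a layer can turn that frequency into any other vector of length $N$. The machine thereby builds its own positional encoding. So although the parameterization is independent of resolution, its expressive power depends on how the resolution factors.

### 4.2 Mixing Wave Speeds

A kernel $\kappa(pu-qv)$ with positive integers $p,q$ has speed $p/q$. Other speeds therefore include strided and transposed convolutions. Every layer, at any speed, maps constants to constants.

**Theorem 4.2 (Speeds).** *If $d\ge3$, machines with layers of speeds $1$ and $2$ approximate every continuous operator that maps constants to constants. If $d\le2$, no finite set of speeds has this property.*

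## 5 Conclusion

On periodic signals the ultrahyperbolic equation enforces exactly the symmetries in Table 1. They determine the approximable operators in the continuum and at every resolution. Away from constants, five scalar layers attain the full expressive power of the continuum machines. These statements concern kernels that satisfy the equation, and they do not restrict WaveLayers trained with free frequencies.

**Future Work.** The least depth in Theorem 3.4 is three, four or five, and we have not determined which. Our proof uses the poles and the saturation of $\tanh$, so it does not cover ReLU chains. It also gives no bound on the frequencies or the weights.

## Appendix: Theorems and Proofs

The letter $\Phi$ denotes a Fejér operator on $\mathbb T^d$. These operators are convolution layers, they are positive, and they fix constants. As their order grows they converge to the identity, uniformly on compact subsets of $\mathcal C$.

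### A.1 Surviving Symmetries

We use factorization in $\mathbb Z[i]$, Lagrange's four-square theorem, and the Legendre–Gauss theorem that every positive $n\not\equiv0,4,7\pmod 8$ is the squared length of a primitive vector in $\mathbb Z^3$.

*Proof of Theorem 3.2.* Let $\Lambda_n$ be the group generated by differences of elements of $S_n$. Then $k\in H_t$ if and only if $t\in\Lambda_{|k|^2}^\perp$. We have $\Lambda_0=0$, and for $d=1$ we have $\Lambda_{k^2}=2k\mathbb Z$.

Let $d\ge2$ and $n\ge1$. Since $|k|^2\equiv\sum k_j\pmod2$, we have $\Lambda_n\subset L_1$. If $S_n$ contains a primitive vector, sign changes and permutations give $2\mathbb Z^d\subset\Lambda_n$, so $\Lambda_n$ is determined by the parity patterns in $S_n$. If in addition some vector in $S_n$ has coordinates of both parities, transpositions give $\Lambda_n=L_1$.

*Dimension two.* Write $n=2^am^2n'$, where the prime factors of $m$ are $3\bmod 4$ and those of $n'$ are $1\bmod4$. Then $S_n=\zeta S_{n'}$ with $\zeta=(1+i)^am$. The shell $S_{n'}$ contains a primitive vector, which has mixed parity. Hence $\Lambda_n=(1+i)\zeta\mathbb Z[i]$.

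*Dimension three.* Write $n=4^an'$ with $4\nmid n'$. Then $S_n=2^aS_{n'}$, and $S_{n'}$ contains a primitive vector. If $n'\equiv3\pmod4$, all coordinates in $S_{n'}$ are odd and $\Lambda_n=2^{a+1}\mathbb Z^3$. Otherwise the parity is mixed and $\Lambda_n=2^aL_1$.

*Dimension four.* The set $L_2$ is the lattice of vectors whose coordinates have equal parity. If $8\mid n$ then $S_n=2S_{n/4}$, so $L_{j+2}=2L_j$ for $j\ge1$. If $8\nmid n$, there is a primitive vector in $S_n$: use three squares when $n\equiv1,5\pmod8$, and otherwise write $n-1$ as a sum of three squares. When $4\nmid n$ the parity is mixed and $\Lambda_n=L_1$. When $n\equiv4\pmod8$, exactly the all-odd and all-even patterns occur, and $\Lambda_n=L_2$. Thus $\Lambda_n=L_{\max(1,j)}$, where $2^j$ is the largest power of two dividing $n$.

*Dimension at least five.* Writing $n-1$ as a sum of four squares gives a vector with a coordinate $1$ and at most five nonzero coordinates. It is primitive, and it has mixed parity if $n$ is even. If $n$ is odd, a four-square representation padded with zeros has mixed parity. Thus $\Lambda_n=L_1$.

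These formulas show that the groups $\Lambda$ in Table 1 include every $\Lambda_n$ and are closed under sums. They also show that each pair satisfies
$$H=\{k:\Lambda_{|k|^2}\subset\Lambda\}.$$
In particular $H\subset H_t$ for $t\in\Lambda^\perp$. Conversely, given $t$, let $\Lambda$ be the sum of those $\Lambda_n$ for which $t\in\Lambda_n^\perp$. Then $\Lambda$ is in the table, $t\in\Lambda^\perp$, and $H_t$ is the corresponding group $H$. Both assertions follow. ∎

### A.2 Density in Admissible Operators

**Lemma A.1 (Separation).** *Let $Y$ be a compact metric space, and let $V\subset C(Y)$ be a linear space containing the constants. Suppose $\varphi\in C(Y)$ agrees at any two points at which all members of $V$ agree. Then $\varphi$ lies in the closed span of $\{g\circ\xi:\xi\in V\}$.*

*Proof.* The functions $z\mapsto g(az+b)$ have dense span in the continuous functions on any compact interval (Leshno et al., 1993). So the closed span in question contains every $e^\xi$. The functions $e^\xi$ span a unital algebra separating the same points as $V$. Apply Stone–Weierstrass. ∎

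*Proof of Theorem 3.3.* Since $H_t$ is a group, the functions with spectrum in $H_t$ are those invariant under $H_t^\perp$. This space is preserved by the activation. It is preserved by layers because $H_t$ is a union of shells. On it, both operations commute with $\tau_t$. Hence machines and their limits are admissible.

Conversely, let $X$ be compact and let $V$ consist of the functions $(f,v)\mapsto Tf(v)$ on $X\times\mathbb T^d$. If all of them agree at $(f,v)$ and $(\tilde f,\tilde v)$, then with $t=v-\tilde v$,
$$\hat{\tilde f}(k)=\hat f(k)e_l(t)\qquad\text{whenever }|k|=|l|. \tag{A.1}$$
Taking $l=k$ gives $\tilde f=\tau_tf$, and varying $l$ gives $\operatorname{spec}f\subset H_t$. Admissibility yields $K\tilde f(\tilde v)=Kf(v)$. By Lemma A.1, $K$ is uniformly approximated on $X$ by sums $\sum a_jg(T_jf)$. Take $T'_j=a_j\Phi$ with $\Phi$ of large order. ∎

### A.3 Density of Chains

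In this section $g=\tanh$, and $\mathcal P_n$ is the space of real trigonometric polynomials with frequencies $|k|\le n$. A map from a compact subset of $\mathcal C$ into $\mathcal C$ is a *stage* if it is a uniform limit of maps $T'\circ g\circ T$. It is *convolutional* if $T$ and $T'$ can be taken to be convolutions.

Let $\Omega\subset\mathbb Z^d\setminus\{0\}$ be finite and symmetric, with weights $w_k=w_{-k}\ge1$. A *word* is a sequence $(k_1,\dots,k_r)$ in $\Omega$. Its *sum* is $\sum k_j$ and its *weight* is $\sum w_{k_j}$.

**Lemma A.2 (Leading Terms).** *Let $h_\delta=\sum_{k\in\Omega}\delta^{w_k}z_ke_k$, where $z_{-k}=\bar z_k$. Suppose every word with sum $\nu\ne0$ has weight at least $W>0$. Then as $\delta\downarrow0$,*
$$\delta^{-W}\,\widehat{g(b+h_\delta)}(\nu)\longrightarrow\sum\frac{g^{(r)}(b)}{r!}z_{k_1}\cdots z_{k_r},$$
*where the sum runs over words with sum $\nu$ and weight $W$. The convergence is uniform for bounded real $b$ and bounded $z$.*

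*Proof.* Expand $g$ at $b$ to order $\lfloor W\rfloor$. The remainder is $O(\delta^{\lfloor W\rfloor+1})$. Each of the finitely many words in the expansion carries $\delta$ raised to its weight. ∎

Both rescalings in this lemma are convolutions. So any finite symmetric collection of these limits, placed at their own frequencies and multiplied by conjugate-symmetric constants, forms a convolutional stage.

Apply the lemma to $f\in\mathcal P_n$ with $b=\hat f(0)$, $z_k=\hat f(k)$, $w_k=|k|$ and $W=|\nu|$. The inner layer multiplies $\hat f(k)$ by $\delta^{|k|}$. Equality in the triangle inequality forces every letter of a leading word onto the ray through $\nu$. For $\nu=j\kappa$ with $\kappa$ primitive and $j\geq1$, the limit is therefore the Taylor coefficient
$$\gamma_\nu(f)=[z^j]\tanh F_\kappa(z),\qquad F_\kappa(z)=\sum_{p\ge0}\hat f(p\kappa)z^p .$$
We call $\gamma_\nu$ a *carrier*. It is a polynomial in $\tanh\hat f(0)$ and the other Fourier coefficients. It satisfies $\gamma_{-\nu}=\bar\gamma_\nu$ and $\gamma_\nu(\tau_tf)=e_\nu(t)\gamma_\nu(f)$.

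**Lemma A.3 (Carriers Separate).** *If $f\ne\tilde f$ lie in $\mathcal P_n$ and $f$ is nonconstant, then $\gamma_\nu(f)\ne\gamma_\nu(\tilde f)$ for infinitely many $\nu$.*

*Proof.* Choose $\kappa$ so that the polynomials $F,G$ attached to the two functions are distinct and not both constant. Say $F$ is nonconstant. If the conclusion fails, $\tanh F-\tanh G$ is a polynomial.

The function $\tanh F$ has infinitely many simple poles $z$, with residues $1/F'(z)$. These are also simple poles of $\tanh G$ with the same residues, so $F'=G'$. The constant $F-G$ is real at $0$ and purely imaginary at a common pole. Hence $F=G$, a contradiction. ∎

**Lemma A.4 (Selection).** *For each $\nu\ne0$, let $I_\nu$ be a subset of a fixed finitely generated algebra of complex functions on a set $Y$. Say that $\nu$ detects a point if some member of $I_\nu$ is nonzero there. If each point is detected by infinitely many $\nu$, then some finite list $\nu_1,\nu_2,\dots$ detects every point. Each $|\nu_j|$ may be required to exceed any prescribed function of its predecessors.*

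*Proof.* While an undetected point remains, append a sufficiently long $\nu$ detecting it. The ideal generated by the chosen sets $I_\nu$ grows strictly at each step. By Hilbert's basis theorem the process stops. ∎

*Proof of Theorem 3.4.* For $\Phi$ of large order, $K\Phi f$ is uniformly close to $Kf$ on $X$, and $\Phi X$ contains no constant. We can absorb $\Phi$ into $T_1$ and a scalar into $T_5$. We may therefore assume that $X\subset\mathcal P_n$ and that $\|Kf\|\le\frac12$ on $X$. It suffices to achieve error at most $4\epsilon$.

**Step 1: Encoding.** We construct a stage $E$ such that, for $f,\tilde f\in X$,
$$E\tilde f=\tau_tEf\quad\Longrightarrow\quad \tilde f=\tau_tf\ \text{ and }\ K\tilde f=\tau_tKf. \tag{A.2}$$

By Lemmas A.3 and A.4, applied to pairs of distinct functions, there is a finite set $A_1$ of frequencies whose carriers separate the nonconstant elements of $\mathcal P_n$.

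Next let $Y$ be the set of $(f,t)\in\mathcal P_n\times\mathbb T^d$ with $\operatorname{spec}f\not\subset H_t$, and put
$$I_\nu=\{\gamma_\nu(f)(e_l(t)-e_\nu(t)):|l|=|\nu|\}.$$
Thus $\nu$ detects $(f,t)$ when $\gamma_\nu(f)\ne0$ and $\nu\notin H_t$. For $(f,t)\in Y$, the group property of $H_t$ gives $s\in H_t^\perp$ with $\tau_sf\ne f$. Lemma A.3 gives infinitely many $\nu$ with $\gamma_\nu(f)(e_\nu(s)-1)\ne0$, and each of them detects $(f,t)$. Hence a finite set $A_2$ detects all of $Y$. By Lemma A.4, all frequencies chosen for $A_1$ and $A_2$ can have distinct lengths.

For $\nu\in A_2$, let $S^+_\nu$ contain one vector from each pair $\pm l$ in the shell of $\nu$, with $\nu\in S_\nu^+$. Define
$$Ef=2\operatorname{Re}\Big(\sum_{\nu\in A_1}\gamma_\nu(f)e_\nu+\sum_{\nu\in A_2}\big(2\gamma_\nu(f)+\overline{\gamma_\nu(f)}\big)\sum_{l\in S_\nu^+}e_l\Big).$$
This is a convolutional stage followed by real linear maps within shells, so it is a stage.

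Suppose $E\tilde f=\tau_tEf$. The frequencies in $A_1$ give $\tilde f=\tau_tf$. For $\nu\in A_2$ with $\gamma=\gamma_\nu(f)\ne0$, we then obtain
$$2\gamma e_\nu(t)+\bar\gamma e_{-\nu}(t)=(2\gamma+\bar\gamma)e_l(t)\qquad(l\in S_\nu^+).$$
Taking $l=\nu$ shows that $e_\nu(t)$ is real. Since $2\gamma+\bar\gamma\ne0$, it follows that $e_{\pm l}(t)=e_\nu(t)$ for all these $l$, so $\nu\in H_t$. Thus no member of $A_2$ detects $(f,t)$, and $\operatorname{spec}f\subset H_t$. Admissibility gives (A.2).

If $K$ commutes with all translations, (A.2) already holds with $A_2=\emptyset$, and $E$ is then convolutional.

**Step 2: A sign pattern that averages to $K$.** Fix $\Phi$ with $\|\Phi Kf-Kf\|\le\epsilon$ on $X$, and set
$$\psi_f(v)=\sin\big(\tfrac\pi2Kf(v)\big)-\sin(\lambda f(v)).$$
We claim that $\eta>0$ and $\lambda$ can be chosen so that the following hold for all $f\in X$.

* (i) The function $\psi_f$ takes both signs.
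* (ii) If $h\in\mathcal C$, $|h|\le1$, and $|h-\operatorname{sign}\psi_f|\le\epsilon$ wherever $|\psi_f|\ge\eta$, then $\|\Phi h-Kf\|\le4\epsilon$.

The quantity $\max f-\min f$ has a positive lower bound on $X$. For large $\lambda$, the function $\sin\lambda f$ therefore attains both $1$ and $-1$, which gives (i).

For (ii), we first show that
$$\int q(v)e^{i\lambda f(v)}dv\to0\qquad(|\lambda|\to\infty), \tag{A.3}$$
uniformly for $f\in X$ and for $q$ in any compact set of continuous functions. By a finite net, it suffices to treat one smooth $q$. The critical set of each $f_0\in X$ is closed and null, since $f_0$ is analytic and nonconstant. Remove a neighborhood of it of small measure with a smooth cutoff. On the remaining support, $|\nabla f|$ is bounded below for all $f\in\mathcal P_n$ near $f_0$, and integration by parts gives a uniform $O(1/|\lambda|)$. A finite cover of $X$ proves (A.3).

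Choose a continuous $\sigma_+:\mathbb R\to[-1,1]$ equal to $1$ on $[-\eta,\infty)$ and to $-1$ on $(-\infty,-2\eta]$. Put $\sigma_-(z)=-\sigma_+(-z)$. Every $h$ as in (ii) satisfies
$$\sigma_-(\psi_f)-\epsilon\le h\le\sigma_+(\psi_f)+\epsilon .$$
For $|a|\le\frac12$, the mean of $\operatorname{sign}(\sin\frac{\pi a}2-\sin\theta)$ over a period in $\theta$ equals $a$. Fix $\eta$ so small that the corresponding means $m_\pm(a)$ for $\sigma_\pm$ are uniformly within $\epsilon$ of $a$.

Approximate $\sigma_\pm(\sin\frac{\pi a}2-\sin\theta)$ uniformly by its Fejér means in $\theta$, and apply (A.3) to the nonzero modes. As $\lambda\to\infty$, this gives $\Phi\sigma_\pm(\psi_f)\to\Phi m_\pm(Kf)$ uniformly on $X$. Fix $\lambda$ so large that (i) holds and these differences are at most $\epsilon$. Positivity of $\Phi$ gives (ii).

**Step 3: A polynomial with these signs.** Using positive and negative parts, put
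$$\varphi(f,v)=\frac{\psi_f^+(v)}{\int\psi_f^+}-\frac{\psi_f^-(v)}{\int\psi_f^-}.$$
By (i), this is continuous on $X\times\mathbb T^d$. It has the sign of $\psi_f$ and has mean zero in $v$. By (A.2), its value depends only on $\tau_vEf$.

Write $Ef=\sum_{k\in\Omega}y_k(f)e_k$, where $\Omega$ is symmetric and $0<|k|\le n_1$ on $\Omega$. By Stone–Weierstrass, $\varphi$ is a uniform limit of real-valued polynomials in the functions $y_k(f)e_k(v)$. Subtracting the mean in $v$ deletes the monomials of total frequency zero and at most doubles the error. We thus obtain
$$P(f,v)=2\operatorname{Re}\sum_{\alpha=1}^J\beta_\alpha\Big(\prod_{p=1}^Dy_{k_{\alpha p}}(f)\Big)e_{\mu_\alpha}(v),\qquad \mu_\alpha=\sum_pk_{\alpha p}\ne0,$$
which is nonzero and has the sign of $\psi_f(v)$ on the compact set where $|\psi_f(v)|\ge\eta$. Here we have padded the monomials to a common length $D\ge2$ by allowing $k_{\alpha p}=0$ and setting $y_0=1$.

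**Step 4: Modulation.** Choose positive integers $R$ and $r_{\alpha p}$ satisfying
$$r_{\alpha1}+\dots+r_{\alpha D}-R=0\qquad(1\le\alpha\le J). \tag{A.4}$$
We require that these relations and their negatives be the only nontrivial integer relations among $R$ and the $r_{\alpha p}$ with coefficients of $\ell^1$ norm at most $D+1$.

Such a choice exists. An integer relation holding on the entire solution space of (A.4) is an integer combination of its equations. If the multipliers are $q_\alpha$, its norm is at least $D\sum|q_\alpha|$, and $2D>D+1$. The other short relations define finitely many proper subspaces, which a positive integer solution can avoid. In particular, $R$ and all the $r_{\alpha p}$ are distinct.

Put $Q=4DR$. Lemma A.3 with $\tilde f=0$, followed by Lemma A.4, gives finitely many carriers $\gamma_j=\gamma_{\nu_j}$ with no common zero on $X$ and with $|\nu_j|>Q(n_1+|\nu_1|+\dots+|\nu_{j-1}|)$. For integers $q_j$ we then have
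$$\max_j|q_j|\le Q,\quad \Big|\sum_jq_j\nu_j\Big|\le Qn_1\quad\Longrightarrow\quad\text{all }q_j=0. \tag{A.5}$$

Our first stage is
$$E_1f=Ef+2\operatorname{Re}\sum_j\gamma_j(f)e_{\nu_j}.$$
It is a single stage because all its terms use the same inner layer.

Since $g$ is analytic and not a polynomial, we can fix $b$ with $g^{(r)}(b)\ne0$ for all $r$. From now on all letters have weight one. Let $1\le r\le R$ and $k\in\Omega\cup\{0\}$. Consider a word in $\Omega\cup\{\pm\nu_1,\pm\nu_2,\dots\}$ of length at most $r+1$ with sum $r\nu_j+k$. By (A.5), it contains at least $r$ copies of $\nu_j$. So it consists of these $r$ letters and, if $k\ne0$, one letter $k$. The leading term at $r\nu_j+k$ in Lemma A.2 is therefore a nonzero constant times $\gamma_j^ry_k$.

By (A.5), the frequencies $\pm R\nu_j$ and $\pm(r_{\alpha p}\nu_j+k_{\alpha p})$ are distinct and nonzero. Hence there is a convolutional stage $E_2$ on $E_1X$ such that
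$$E_2E_1f=2\operatorname{Re}\sum_j\Big(\gamma_j^Re_{R\nu_j}+\sum_{\alpha,p}\beta_{\alpha p}\gamma_j^{r_{\alpha p}}y_{k_{\alpha p}}e_{r_{\alpha p}\nu_j+k_{\alpha p}}\Big),$$
where $\beta_{\alpha1}=\beta_\alpha$ and $\beta_{\alpha p}=1$ for $p>1$.

**Step 5: Demodulation.** Consider a word in these new frequencies, of length at most $D+1$, whose sum $\mu$ satisfies $0<|\mu|\le Dn_1$. The coefficient $q_j$ of $\nu_j$ in its sum has $|q_j|\le(D+1)R$, and $|\sum q_j\nu_j|\le(2D+1)n_1$. So all $q_j$ vanish by (A.5).

For each $j$, the signed counts of the letters belonging to $\nu_j$ thus form a short relation among $R$ and the $r_{\alpha p}$. These relations are not all trivial, because $\mu\ne0$. A nontrivial one is an equation of (A.4), up to sign, and uses all $D+1$ letters. Up to order and overall sign, the word is therefore
$$(r_{\alpha1}\nu_j+k_{\alpha1},\ \dots,\ r_{\alpha D}\nu_j+k_{\alpha D},\ -R\nu_j).$$
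This word has sum $\mu_\alpha$ and has $(D+1)!$ orderings. The product of its coefficients is $|\gamma_j|^{2R}\beta_\alpha\prod_py_{k_{\alpha p}}$. Apply Lemma A.2 with $W=D+1$ and divide by $g^{(D+1)}(b)$. We obtain a convolutional stage $E_3$ with
$$E_3E_2E_1f=\rho(f)P(f,\cdot),\qquad \rho=\sum_j|\gamma_j|^{2R}>0 .$$

**Step 6: Saturation.** On the compact set where $|\psi_f(v)|\ge\eta$, the function $\rho P$ is bounded away from zero and has the sign of $\psi_f$. For large $M$, the function $h=\tanh(M\rho P)$ therefore satisfies the hypothesis of (ii) for every $f\in X$. Hence
$$\|\Phi\tanh(M\,E_3E_2E_1f)-Kf\|\le4\epsilon\qquad(f\in X).$$

Maps $T'\circ g\circ T$ are Lipschitz on $\mathcal C$. We can therefore replace $E_3$, then $E_2$, then $E_1$ by such maps, with arbitrarily small additional error. Merging adjacent layers gives a chain of five layers, and $\epsilon$ was arbitrary. Only the outer layer of $E_1$, which becomes part of $T_2$, can fail to be a convolution. It is a convolution when $A_2=\emptyset$. ∎

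### A.4 Dependence on Resolution

*Proof of Theorem 4.1.* Let $t\in G_N$ and $N\mathbb Z^d\subset H_t$. The grid signals with spectrum in $H_t$ are those invariant under $H_t^\perp\subset G_N$. As in A.2, activations and instantiated layers preserve this space and commute with $\tau_t$ on it. This proves necessity.

For sufficiency, apply Lemma A.1 to the functions
$$(x,v)\mapsto[T]x(v)+[T']\mathbf 1(v).$$
Suppose they all agree at $(x,v)$ and $(\tilde x,\tilde v)$, and put $t=v-\tilde v$. Then (A.1) holds both for the pair $x,\tilde x$ and for the pair $\mathbf1,\mathbf1$. Since $\hat{\mathbf1}$ is the indicator of $N\mathbb Z^d$, we get $\tilde x=\tau_tx$ and $\operatorname{spec}x\subset H_t$. Hence $K\tilde x(\tilde v)=Kx(v)$.

Thus $K$ is approximated by sums $\sum a_jg([T_j]x+[T_j']\mathbf1)$. One hidden node supplies a nonzero constant. The identity is the instantiation of the kernel $\sum_{k\in\{0,\dots,N-1\}^d}\cos2\pi k\cdot(v-u)$. So these sums are instantiated machines of depth three.

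It follows that every continuous map is approximable if no nonzero $t\in G_N$ satisfies $N\mathbb Z^d\subset H_t$. Conversely, such a $t$ forces $K(0)$ to be $\tau_t$-invariant. Because $H_t$ is a group and a union of shells, it contains $N\mathbb Z^d$ exactly when it contains $S_{N^2}$. Universality is therefore equivalent to
$$\Lambda_{N^2}+N\mathbb Z^d=\mathbb Z^d .$$
For even $N$, the left side lies in $L_1$. For odd $N$, Section A.1 gives three cases.

* If $d=1$, the left side is $N\mathbb Z$.
* If $d=2$, it is $m\mathbb Z^2$, where $m$ is the part of $N$ composed of primes $3\bmod4$.
* If $d\ge3$, it is $L_1+N\mathbb Z^d=\mathbb Z^d$.

Finally, consider a machine of depth at most two at the input $x=0$. Its hidden nodes are constant, so its output contains only frequencies $l$ with $N\mid|l|^2$. This condition depends only on $l$ modulo $N$, and it excludes $(1,0,\dots,0)$. Such machines are not universal. ∎

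### A.5 Mixing Wave Speeds

*Proof of Theorem 4.2.* Let $d\le2$ and fix finitely many speeds. A speed with $c^2$ irrational admits only $k=l=0$ in (2.1). Choose a prime $p\equiv3\pmod4$ dividing no numerator or denominator of the rational values of $c^2$. In these dimensions, $p\mid|k|^2$ is equivalent to $k\in p\mathbb Z^d$. All layers, and hence all machines, therefore preserve the functions with spectrum in $p\mathbb Z^d$. The operator $f\mapsto(f-\int f)\cos2\pi v_1$ maps constants to constants but does not preserve this space.

Now let $d\ge3$, and let $\mathcal M$ be the linear space of continuous operators approximable with speeds $1$ and $2$. It is closed under composition. Indeed, between two machines we can insert an approximation $\sum T_j'\circ g\circ T_j$ of the identity from Theorem 3.3, and composing with a layer of speed one does not change a speed. The squaring operator is admissible, so $\mathcal M$ is also closed under pointwise products.

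The functions $(f,v)\mapsto Af(v)$ with $A\in\mathcal M$ thus form a unital algebra. By Stone–Weierstrass, it suffices to show that $Kf(v)=K\tilde f(\tilde v)$ whenever this algebra fails to separate $(f,v)$ from $(\tilde f,\tilde v)$. In that case $\tilde f=\tau_{v-\tilde v}f$ by (A.1). If $f$ is constant, then $\tilde f=f$ and $Kf$ is constant, as required.

Otherwise choose $0\ne k\in\operatorname{spec}f$. The complexification of $\mathcal M$ contains the maps $h\mapsto\hat h(k)e_l$ for $|l|=|k|$, together with their conjugates and products. For each $\mu\in\Lambda_{|k|^2}$ it therefore contains
$$h\mapsto|\hat h(k)|^{2r}e_\mu$$
for some $r$. By A.1, $\Lambda_{|k|^2}$ contains $2^j\mathbb Z^d$ for some $j$. A layer of speed two can send $e_{2l}$ to $e_l$, so we obtain such a map for every $\mu\in\mathbb Z^d$. Since $|\hat f(k)|=|\hat{\tilde f}(k)|\ne0$, we conclude that $e_\mu(v)=e_\mu(\tilde v)$ for all $\mu$. Hence $v=\tilde v$ and $f=\tilde f$. ∎
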